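\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\newcommand{\clip}{\operatorname{clip}}
\begin{document}
\title{On-line Viterbi Algorithm and a Potential Function\\ for Its Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \v{S}r\'amek, Brejov\'a and
Vina\v{r} on the memory of the on-line Viterbi algorithm. For a symmetric
two-state hidden Markov model (HMM) and $n$ uniformly random symbols, the
expected maximum length of the table is asymptotic to
$\ln n/\ln(1/\cos(\pi/K))$, where the integer $K$ depends on the model.
We write down a potential that grows by exactly one per symbol in
expectation. Stopping it once gives both the upper and the lower bound,
so we need neither the distribution of the time between coalescence
points nor extreme value theory. The error term improves from $o(\log n)$
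to $O(1)$, and the same argument covers sequences generated by the HMM.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) explains a sequence of symbols, such as DNA or
speech, by an unobserved path through a finite set of states. The Viterbi
algorithm \cite{Forney} finds the most probable such path. Given an input
$Y_1\dots Y_n$, let $P(i,j)$ be the largest joint probability of
$Y_1\dots Y_i$ and a path ending in state $j$. Then
\begin{equation}\label{eq:viterbi}
P(i+1,j)=e_j(Y_{i+1})\,\max_k P(i,k)\,t_k(j),
\end{equation}
where $e_j$ and $t_k$ are the emission and transition probabilities. The
maximizing $k$ is saved as the \emph{back pointer} of node $(i+1,j)$, and
the path is read off these pointers at the end. The table of pointers has
$n$ columns, which is too many for long inputs.

Checkpointing \cite{Grice} saves space by recomputing parts of the table.
The on-line Viterbi algorithm of \v{S}r\'amek, Brejov\'a and Vina\v{r}
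\cite{SBV} instead discards columns once all candidate paths agree on
them; Keibler et al.\ \cite{Keibler} developed a similar method. The main
theorem of \cite{SBV} says that, for a symmetric two-state HMM and uniform
i.i.d.\ input, the expected maximum number of stored columns is
\[
\frac{\ln n}{\ln(1/\cos(\pi/K))}+o(\log n),
\]
with $K$ as in (\ref{eq:param}) below. Their proof, the only one we know
of, cuts the execution into runs, each a random walk with two absorbing
barriers. It estimates the length distribution of a run from the explicit
trigonometric formula for the time of ruin \cite[ch.~14.5]{Feller},
separately for odd and even $K$. It then proves a lemma on the maximum of a
random number of runs, using a result on maxima of geometric variables.

In this paper, we keep the reduction to a random walk and replace
everything after it by one potential function. The proof for uniform input
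quotes no outside result, and its error term is $O(1)$.

The idea comes from coin tossing. If the current streak of heads has length
$\ell$, then $2^{\ell+1}-2$ grows by one per toss in expectation. This
gives the expected waiting time for a streak; it is a case of Li's
martingale for patterns \cite{Li} and a standard example in drift analysis
\cite[Theorem~2.10]{Kotzing}. A process with unit drift is also stopped in
this way to bound the time to a false alarm in change-point detection
\cite{Pollak}. The two parts of our potential, a sine and a parabola, are
familiar from the ruin problem \cite[ch.~14]{Feller}. Our contribution is to
combine them so that the drift remains one when the walk restarts, which
removes the need to treat runs separately.

\section{On-line Viterbi algorithm on two states}

The algorithm keeps track of the paths of back pointers that lead from the
nodes of the current column. The latest node shared by all of these paths
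is the \emph{coalescence point}. No further input can change the optimal
path up to that node, so this part is output and its columns are freed. The
remaining bookkeeping takes constant space for a fixed model \cite{SBV},
and we measure memory by the number of stored columns. This section derives
the random walk of \cite{SBV} in the form we need.

\paragraph{The model.}
Fix $0<t,\varepsilon<1/2$. The \emph{symmetric two-state HMM} has states
$A$ and $B$ and changes state with probability $t$ in each step. State $A$
emits 0, and state $B$ emits 1, with probability $1-\varepsilon$; otherwise
they emit the other symbol. The initial distribution is arbitrary. With
$\beta=(1-\varepsilon)/\varepsilon$, put
\begin{equation}\label{eq:param}
h=\log_\beta\frac{1-t}{t},\qquad K=\lceil 2h\rceil,\qquad
D_i=\log_\beta\frac{P(i,A)}{P(i,B)}.
\end{equation}
The input is a prefix of an infinite sequence that is either uniform
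i.i.d.\ or generated by the HMM.

By (\ref{eq:viterbi}), both back pointers of column $i+1$ lead to $A$ if
$D_i\ge h$, and both lead to $B$ if $D_i\le-h$. In these cases we say that
position $i$ \emph{merges}. Otherwise each state points to itself. (Ties
are thus resolved in favour of coalescence, as in the walk of \cite{SBV}.)
Taking the ratio of (\ref{eq:viterbi}) for the two states gives
\begin{equation}\label{eq:clip}
D_{i+1}=\clip(D_i)\pm1,
\end{equation}
where $\clip(D)$ is the point of $[-h,h]$ nearest to $D$, and the sign is
$+$ for $Y_{i+1}=0$ and $-$ for $Y_{i+1}=1$.

Let $L_i=i-j$, where $j\le i$ is the last merging position, or $j=0$ if
there is none. After reading $Y_{i+1}$, the algorithm holds $L_i+1$
columns. Up to an additive constant, its maximum memory is therefore
$T_n=\max_{i\le n}L_i$.

\paragraph{The first merge.}
Let $\sigma$ be the first merging position. A block of $K$ zeros forces a
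merge, since $D$ cannot rise by $K\ge2h$ inside $(-h,h)$. (Such blocks are
called barriers in \cite{LK}.) Each symbol is 0 with probability at least
$\varepsilon$ given the past, so $E[\sigma]\le1+K\varepsilon^{-K}$. Let
$M_n=\max_{0\le i\le n}L_{\sigma+i}$. As $L$ rises by at most one per step,
we have $T_n\le\max\{\sigma,M_n\}$ and $M_n\le T_{n+\sigma}\le T_n+\sigma$.
Hence
\begin{equation}\label{eq:shift}
\text{expected maximum memory}=E[M_n]+O(1).
\end{equation}
From now on we number the positions so that $\sigma$ is position 0.

\paragraph{The walk.}
At a merge, $D$ is clipped to an endpoint of $[-h,h]$, and it then moves by
unit steps. Let $X_i=0$ if position $i$ merges, and otherwise let $X_i$ be
the distance of $D_i$ from the endpoint used at the last merge. The point
at integer distance $x$ inward from an endpoint lies in $(-h,h)$ exactly
when $0<x<K$. If $K\le2$, this forces $M_n\le1$, and the expected maximum
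memory is $O(1)$. So assume $K\ge3$. By (\ref{eq:clip}), the pair
$(X_i,L_i)$ starts at $(0,0)$ and always has two moves, one for each input
symbol:
\begin{itemize}
\item[(a)] from $(0,0)$ it goes to $(0,0)$ or to $(1,1)$;
\item[(b)] from $(x,\ell)$ with $0<x<K$ it goes to $(x\pm1,\ell+1)$,
and is reset to $(0,0)$ if the new first coordinate is $0$ or $K$.
\end{itemize}

\section{Memory requirements from a potential function}

\subsection{Uniform i.i.d.\ sequences}

For uniform input, the two moves are equally likely given the past. Let
$\theta=\pi/K$ and $\lambda=\cos\theta\in(0,1)$. Our potential is
$\Phi_i=U_i-V_i$, where
\[
U_i=(K+1)\,\lambda^{1-L_i}\,\frac{\sin\theta X_i}{\sin\theta},
\qquad V_i=X_i(K-X_i).
\]
Both terms are nonnegative, and $\Phi_0=0$. For $K=3$, we get the coin
tossing potential $2^{L_i+1}-2$.

\begin{lemma}\label{lem:drift}
Given the input up to position $i$, the expected value of
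$\Phi_{i+1}-\Phi_i$ is $1$.
\end{lemma}

\begin{proof}
In case (a), the potential goes from $0$ to either $0$ or $(K+1)-(K-1)=2$.
In case (b), we may ignore the reset, because the formulas for $U$ and $V$
both vanish at $x=0$ and at $x=K$. The average of $\sin\theta(x\pm1)$ is
$\lambda\sin\theta x$, and the increase of $\ell$ cancels the factor
$\lambda$, so $U$ is unchanged on average. The average of
$(x\pm1)(K-x\mp1)$ is $x(K-x)-1$, so $V$ drops by one on average.\qed
\end{proof}

The potential is exponential in the current memory, but its mean is linear
in time. Stopping it when the memory first exceeds $k$ turns this into
bounds on both tails of $M_n$.

\begin{lemma}\label{lem:tails}
For all integers $n\ge K$ and $k\ge0$,
\[
\Pr(M_n>k)\le n\lambda^k
\qquad\text{and}\qquad
\Pr(M_n\le k)\le\frac{K^2}{n\lambda^k}.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first $i\le n$ with $L_i=k+1$, or $\tau=n$ if there is
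none. We have $\Phi_\tau=\sum_{i=0}^{n-1}\mathbf{1}_{\{\tau>i\}}
(\Phi_{i+1}-\Phi_i)$, and the event $\tau>i$ is determined at position $i$.
Lemma~\ref{lem:drift} thus gives $E[\Phi_\tau]=E[\tau]$, that is,
\begin{equation}\label{eq:stop}
E[U_\tau]=E[\tau]+E[V_\tau].
\end{equation}
Note that $1\le\sin\theta x/\sin\theta\le x\le K-1$ for integers $0<x<K$.

\paragraph{Upper tail:}
If $M_n>k$, then $L_\tau=k+1$ and $0<X_\tau<K$, so
$U_\tau\ge(K+1)\lambda^{-k}$. By (\ref{eq:stop}),
\[
(K+1)\lambda^{-k}\Pr(M_n>k)\le E[U_\tau]\le n+K^2\le(K+1)n.
\]

\paragraph{Lower tail:}
If $M_n\le k$, then $\tau=n$. In every case $L_\tau\le k+1$, so
$U_\tau\le K^2\lambda^{-k}$. By (\ref{eq:stop}),
\[
n\Pr(M_n\le k)\le E[\tau]\le E[U_\tau]\le K^2\lambda^{-k}.
\]
These are the two claimed inequalities.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For a symmetric two-state HMM with $K\ge3$ and a uniform i.i.d.\ input of
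length $n$, the expected maximum memory of the on-line Viterbi algorithm is
\[
\frac{\ln n}{\ln(1/\cos(\pi/K))}+O(1),
\]
where the implied constant depends only on the model.
\end{theorem}

\begin{proof}
Let $n\ge K$ and $r=\lceil\log_{1/\lambda}n\rceil$, so that
$n\lambda^r\le1\le n\lambda^{r-1}$. By Lemma~\ref{lem:tails},
\[
E|M_n-r|=\sum_{k\ge r}\Pr(M_n>k)+\sum_{0\le k<r}\Pr(M_n\le k)
\le\frac{1}{1-\lambda}+\frac{K^2}{1-\lambda}.
\]
The theorem now follows from (\ref{eq:shift}).\qed
\end{proof}

Since $\ln(1/\cos\theta)=\theta^2/2+O(\theta^4)$, the coefficient of
$\ln n$ is $2K^2/\pi^2+O(1)$ for large $K$. This is the approximation
$(2K^2/\pi^2)\ln n$ stated in \cite{SBV}.

\subsection{Sequences generated by the HMM}

\v{S}r\'amek et al.\ also sketch a $\Theta(\log n)$ bound for input drawn
from the model itself. Our proof carries over once the sine and the
parabola are replaced by their analogues for a finite Markov chain.

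At a position $i$ that does not merge, let $Z_i=(X_i,s_i)$. Here $s_i=1$ if
the hidden state at $i$ is the state to which both pointers led at the last
merge, and $s_i=0$ otherwise. Given the past, now including the hidden
states, $s$ flips with probability $t$. Then $X$ moves down with
probability $1-\varepsilon$ if the new value of $s$ is 1, and with
probability $\varepsilon$ if it is 0; otherwise $X$ moves up. Let $Q$ be
the matrix of these transitions within $\{1,\dots,K-1\}\times\{0,1\}$.

For $K\ge3$, the matrix $Q$ is nonnegative and irreducible, and its row
sums are at most one and not all equal to one. By the Perron--Frobenius
theorem \cite[ch.~1]{Seneta}, such a matrix has spectral radius
$\rho\in(0,1)$, and $Qf=\rho f$ for a strictly positive vector $f$.

\begin{theorem}
For a symmetric two-state HMM with $K\ge3$ and an input of length $n$
generated by this HMM, the expected maximum memory is
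$\ln n/\ln(1/\rho)+O(1)$.
\end{theorem}

\begin{proof}
Let $g=\sum_{j\ge0}Q^j\mathbf{1}$, so that $g\ge0$ and $Qg=g-\mathbf{1}$.
Scale $f$ so that every entry of $f-g$ is at least $1/\varepsilon$, and let
$F$ be the largest entry of $f$. Put $U_i=V_i=0$ at merging positions, and
\[
U_i=\rho^{1-L_i}f(Z_i),\qquad V_i=g(Z_i)
\]
elsewhere. In case (b), the equations for $Qf$ and $Qg$ show that
$\Phi=U-V$ has expected increment $1$. In case (a), the move to $(1,1)$ has
probability at least $\varepsilon$ and raises $\Phi$ by an amount in
$[1/\varepsilon,F]$, while the other move leaves it at $0$. So the expected
increment always lies in $[1,F]$. With $\tau$ as in Lemma~\ref{lem:tails},
and using $0\le V_\tau\le F$, we get in place of (\ref{eq:stop})
\[
E[\tau]\le E[U_\tau]\le Fn+F\le 2Fn.
\]
If $M_n>k$, then $U_\tau\ge\rho^{-k}$. If $M_n\le k$, then $\tau=n$. In
every case $U_\tau\le F\rho^{-k}$. Therefore
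$\Pr(M_n>k)\le2Fn\rho^k$ and $\Pr(M_n\le k)\le F/(n\rho^k)$. Summing as in
Theorem~\ref{thm:main}, with $r=\lceil\log_{1/\rho}n\rceil$, gives
$E|M_n-r|\le3F/(1-\rho)$, and (\ref{eq:shift}) completes the proof.\qed
\end{proof}

\section{Conclusion}

We have derived the expected maximum memory of the on-line Viterbi
algorithm on symmetric two-state HMMs from the single identity
(\ref{eq:stop}). The argument recovers the leading constant of \cite{SBV},
reduces the error term to $O(1)$, and shows that the maximum memory stays
within a bounded expected distance of its mean.

We have not addressed the conjectures of \cite{SBV} on non-symmetric and
multi-state models. The stopping argument uses no independence between
runs, and loss of independence is the obstacle named there for multi-state
HMMs. It does need a potential that is exponential in the table length and
whose drift lies between two positive constants. Which HMMs admit such a
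potential?

\end{document}
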